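# Certifying Residual Architectures Without the Sensitivity Exponent: Typical Depth and Sharpness

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep residual network is usable only while its states and gradients stay below the floating-point limit $M$. Gu, Tyrrell, Sahai and Katsoulakis certify this from a growth exponent $q$ and a Jacobian sensitivity exponent $\sigma$. For $\sigma>0$ they obtain depth of order $\sqrt{\log M}$ at $q=1$ and $\log M/\log\log M$ at $q<1$. We show that $\sigma$ drops out for blocks assembled from finitely many primitives, once the states receive a small random perturbation. For arbitrary inputs and weights in bounded sets, perturbations of size $M^{-1/4}$ raise the two orders to $\log M/\log\log M$ and $\log M/\log\log\log M$. For algebraic blocks the depth reaches the globally Lipschitz order $\log M$. It also reaches this order for blocks containing softmax, GELU and normalization under perturbations of fixed relative size, and for unnormalized Transformers in which only the query and key weights are perturbed. Matching examples show that the orders for perturbed states are optimal. We also prove that the earlier rates are exact under the earlier hypotheses, including their leading constants, and that self-attention attains the square-root rate in the worst case.

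## 1 Introduction

Many current architectures contain blocks that are not globally Lipschitz, such as self-attention, multiplicative gates and top-$k$ routers. Their Jacobians can grow with the hidden state, and the state can grow with depth. It is therefore useful to know, before training, how many such blocks can be stacked without overflow.

Consider the residual recursion and its adjoint,

$$
X_{k+1}=X_k+\Delta t\,v(X_k;\theta_k),\qquad
p_k=\bigl(I+\Delta t\,\nabla_xv(X_k;\theta_k)\bigr)^\top p_{k+1},\qquad 0\le k<D. \tag{1}
$$

Gu et al. [1] assume that $\|v(x;\theta)\|\le c\|x\|^q+b$, and that $v$ is $C^1$ with Jacobian norm $O(R^\sigma)$ on the ball of radius $R$. For $\sigma>0$, their certificate [1, Theorem 3.3 and Proposition A.1] excludes overflow up to depth $(1-o(1))D_*$, where

$$
D_*=\frac{1-q}{\sigma}\,\frac{\log M}{\log\log M}\quad(q<1),\qquad
D_*=\sqrt{\frac{2\log M}{\sigma\log(1+c\Delta t)}}\quad(q=1). \tag{2}
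$$

At $q=1$ the forward pass alone permits order $\log M$ layers. The square root is lost by multiplying the worst Jacobians of the individual layers.

We estimate the whole Jacobian product instead. Along a line, the integral of the absolute derivative of a function is at most its range times its number of monotone pieces. The range is controlled by $q$. We control the oscillation through the computation graph, at a cost per layer that is only polylogarithmic in the reachable radius. Table 1 summarizes the resulting depths.

**Table 1.** Order of the certified depth as $M\to\infty$, for fixed perturbation size and failure probability. The last three columns do not depend on $\sigma$. Each entry is optimal for its class (Sec. 5).

| $q$ | Worst case, $\sigma>0$ [1] | Any graph, absolute perturbation | Algebraic graph, absolute perturbation | Standard graph, relative perturbation |
|---|---|---|---|---|
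| $<1$ | $\dfrac{\log M}{\log\log M}$ | $\dfrac{\log M}{\log\log\log M}$ | $\log M$ | $\log M$ |
| $=1$ | $\sqrt{\log M}$ | $\dfrac{\log M}{\log\log M}$ | $\log M$ | $\log M$ |

We omit $q>1$, where the forward pass can already overflow at depth $\log_q\log M+O(1)$ [1].

**Hypotheses.** We drop the assumptions of continuity and Jacobian growth. In their place we require a finite computation graph and a random perturbation. Neither requirement can be removed: Theorems 5.1 and 5.2 show that either one alone still allows the rate (2).

There are three contributions.

1. **A backward certificate without $\sigma$.** Theorems 3.4 and 3.5 bound all costates and give the last three columns of Table 1.
2. **Logarithmic depth for unnormalized Transformers.** Theorem 4.2 needs no perturbation of the states, and its constant depends only logarithmically on width and sequence length.
3. **Matching limits.** Sec. 5 proves that (2) and the new orders cannot be improved within their classes.

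## 2 Related work

**Overflow certificates.** The closest work is [1], whose setting, growth assumption and forward envelope we use. It proves sharpness of the forward envelope and, for linear blocks, of the backward bound. For $\sigma>0$ it leaves the backward estimates behind (2) as upper envelopes. We know of no later improvement of these rates. Murray [2] gives conditions excluding forward overflow in floating-point execution. Soleymani et al. [3] construct normalized networks whose Lipschitz constant is exponential in depth.

**Sensitivity of self-attention.** Kim, Papamakarios and Mnih [4] showed that attention is not Lipschitz by placing one token at the origin and spreading out the others. Castin, Ablin and Peyré [5] study its local Lipschitz constant. Theorem 5.2 takes the configuration of [4] and shows that it persists, with aligned Jacobians, through the entire stack.

**Smoothed analysis.** Perturbing a worst-case instance at random is the method of Spielman and Teng [6]. Bürgisser, Cucker and Lotz [7] apply it to condition numbers with algebraic ill-posed sets. Lezeau and Lotz [8] obtain tail bounds for the distance to the decision boundary of a Pfaffian network.

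**Counting oscillations.** Algebraic and Pfaffian counts are established tools for VC dimension [9, 10] and depth separation [11], and trajectory length is related to activation changes in [12]. Lemma A.2 is an argument of this kind. These counts do not suffice for softmax: Khovanskii's bound [13, 14], applied to $D$ layers, is $e^{O(D^2)}$ and only reproduces the order $\sqrt{\log M}$.

**Analytic parametrization.** Lemma A.1 adapts Yomdin's method of alternating Taylor approximation with subdivision [16, 17]; see also [18]. Our charts measure each node relative to its own magnitude. This keeps the cost per layer polylogarithmic even when the layer's Lipschitz constant is exponentially large in $D$.

## 3 Forward and backward certification under perturbation

Norms are Euclidean for vectors and spectral for linear maps. Write

$$
J_{i:j}=\bigl(I+\Delta t\,\nabla_xv(X_{j-1};\theta_{j-1})\bigr)\cdots\bigl(I+\Delta t\,\nabla_xv(X_i;\theta_i)\bigr).
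$$

We normalize the loss so that $\|p_D\|\le1$, which gives $\|p_i\|\le\|J_{i:D}\|$. A trajectory of depth $D$ is *safe* if $\|X_i\|<M$ and $\|J_{i:D}\|<M$ for all $0\le i\le D$.

### 3.1 Forward pass: perturbed states

**Assumption 3.1 (Polynomial growth [1]).** The parameter set $\Theta$ is bounded, and for some $q\ge0$, $c>0$, $b\ge0$,

$$
\|v(x;\theta)\|\le c\|x\|^q+b\qquad(x\in\mathbb R^N,\ \theta\in\Theta).
$$

Let $\xi_0,\xi_1,\dots$ be independent and uniform on $[-N^{-1/2},N^{-1/2}]^N$, so that $\|\xi_k\|\le1$. Fix $r_0>0$ and $0<\eta\le1$. For an input $Y_0$ with $\|Y_0\|\le r_0$, set

$$
X_k=Y_k+\eta\,\rho(Y_k)\,\xi_k,\qquad Y_{k+1}=X_k+\Delta t\,v(X_k;\theta_k). \tag{3}
$$

The perturbation is *absolute* if $\rho\equiv1$. It is *relative* if $\rho(y)$ is the least element of $\{1,2,4,\dots\}$ that is at least $\|y\|$. Costates follow (1) along the states $X_k$.

Let $D_{\rm wc}$ be the largest depth up to which every input and parameter sequence gives a safe unperturbed trajectory. For a failure probability $\delta$, define $D_{\rm abs}$ and $D_{\rm rel}$ likewise, requiring each input and parameter sequence to give a safe trajectory of (3) with probability at least $1-\delta$. Inputs and weights thus remain worst case, but are chosen before the perturbation is drawn.

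Under absolute perturbations $\|X_k\|\le\mathcal R_k$ always holds, where

$$
\mathcal R_0=r_0+2,\qquad \mathcal R_{k+1}=\mathcal R_k+\Delta t\,(c\mathcal R_k^q+b)+1.
$$

This is the recursion of [1, Theorem 3.2] with $b+1/\Delta t$ in place of $b$. That theorem gives, for $k\ge1$,

$$
\log\mathcal R_k\le\frac{\log k}{1-q}+O(1)\quad(q<1),\qquad
\log\mathcal R_k\le k\log(1+c\Delta t)+O(1)\quad(q=1). \tag{4}
$$

### 3.2 Backward pass: oscillation and certification

We next describe the operations from which a block may be built.

**Definition 3.2 (Gates and graphs).** A *scalar gate* is a function $\phi$ on a closed, possibly unbounded, real interval with the following property. It extends holomorphically to the union of the discs

$$
\{z\in\mathbb C:|z-u|<\tfrac14(1+|u|)\},\qquad u\in\operatorname{dom}\phi,
$$

the extension is real at real points, and its modulus on the disc about $u$ is at most $6(1+|u|)$.

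A *computation graph* is a finite acyclic graph in which each non-input node is an affine function of earlier nodes, a product of two earlier nodes, a scalar gate applied to an earlier node, or a *switch* $\mathbf 1_{\{u>0\}}$ applied to an earlier node.

The graph is *standard* if its scalar gates are among

$$
(1+u)^{-1/2}\ \ (u\ge0),\qquad e^u\ \ (u\le0),\qquad \operatorname{sp}(u)=\log(1+e^u),\qquad \Phi(u), \tag{5}
$$

where $\Phi$ is the Gaussian distribution function. It is *algebraic* if it uses no scalar gate other than the first.

**Assumption 3.3 (Finite graph).** The map $(x,\theta)\mapsto v(x;\theta)$ is computed on $\mathbb R^N\times\Theta$ by a graph with $S$ nodes, including the inputs, with $s$ switches and longest path of length $h$. Scalar gates are evaluated only on their domains.

Derivatives are those of backpropagation: the chain rule is applied, and switches have derivative zero. Sec. 4 verifies the assumption for the usual primitives.

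Let $B_D\ge\max(4,\,2+\Delta t,\,\mathcal R_D)$ bound all node values for $\|x\|\le\mathcal R_D$ and $\theta\in\Theta$. Let it also bound, for each affine node, the sum of the absolute coefficients including the constant term. Every operation grows at most quadratically, so we can take $\log B_D=O(\log\mathcal R_D)$.

**Theorem 3.4 (Mean backward bound).** *Under Assumptions 3.1 and 3.3, with absolute perturbations and $0\le i<D$,*

$$
\mathbb E\|J_{i:D}\|\le\frac{N^{5/2}(1+\mathcal R_D)}{\eta}\;\Gamma_D^{\,D-i},\qquad
\Gamma_D=2^s\bigl(C_0S\log^4B_D\bigr)^{h+2}, \tag{6}
$$

*where $C_0$ is an absolute constant. For an algebraic graph, (6) also holds with $\Gamma_D=9^S$. Both bounds hold when the expectation is over $\xi_i$ alone and the other $\xi_k$ take any fixed values in the cube.*

The proof is in App. A.3. The corresponding bound in [1] pays a factor of order $\mathcal R_k^\sigma$ at every layer. In (6), the radius and $1/\eta$ are each paid once, and the factor per layer is polylogarithmic in the radius.

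**Theorem 3.5 (Depth certificate without $\sigma$).** *Let Assumptions 3.1 and 3.3 hold with $q\le1$. There are $\kappa>0$ and $M_0$, depending only on the block, $\Theta$, $\Delta t$ and $r_0$, such that the following hold for $M\ge M_0$ and $\eta,\delta\in[M^{-1/4},1]$.*

(i) *For every graph,*

$$
D_{\rm abs}\ge\kappa\,\frac{\log M}{\log\log M}\quad(q=1),\qquad
D_{\rm abs}\ge\kappa\,\frac{\log M}{\log\log\log M}\quad(q<1).
$$

(ii) *For an algebraic graph, $D_{\rm abs}\ge\kappa\log M$.*

(iii) *For a standard graph, $D_{\rm rel}\ge\kappa\log M/\sqrt{\log(e/\eta)}$.*

The proof is in App. A.4. It applies unchanged to stacks that mix finitely many block types. Since $\delta$ may be as small as $M^{-1/4}$, a union bound also covers many passes with adaptively chosen weights in $\Theta$, provided each pass draws fresh perturbations.

**Remark 3.6 (No perturbation of hidden states).** Take $i=0$ and $\xi_k=0$ for $k\ge1$. Then (6) bounds the input gradient of the original network (1), averaged over a small cube of inputs. For parameter gradients, fix the input and let $\theta_i$ be uniform on a cube of half-side $\eta$ inside $\Theta$. App. A.3 shows that each entry of $\partial X_D/\partial\theta_i$ in (1) has mean absolute value at most $(1+\mathcal R_D)\Gamma_D^{D-i}/\eta$.

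## 4 From computation graphs to architecture design

**Graphs of standard primitives.** Computation graphs are closed under composition, sums and products, so it is enough to check individual primitives.

**Proposition 4.1 (Primitive catalogue).** *The functions in (5) are scalar gates. Affine and bilinear maps, ReLU, clipping, top-$k$ selection, and LayerNorm and RMSNorm with $\epsilon>0$ have algebraic graphs. Sigmoid, tanh, SiLU, GELU and softmax have standard graphs without switches. For softmax on $n$ logits the longest path has length $O(\log n)$.*

The proof is in App. B.1. Theorem 3.5(i) and (iii) therefore apply to self-attention, query-key normalized attention and gate-normalized SwiGLU, to which [1] assigns $q=1$ and $\sigma>0$. They also apply to top-$k$ mixtures of linear-growth experts, for which $\sigma$ is undefined and [1] gives no backward certificate.

**Transformers with perturbed weights.** For attention, the randomness can be placed entirely in the weights. Let $X=(x_1,\dots,x_n)$ with $x_i\in\mathbb R^d$, and put $\bar x_i=(x_i,1)$. A head is the map

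$$
X\mapsto\Bigl(\sum_ja_{ij}Vx_j\Bigr)_{i\le n},\qquad a_{ij}\propto\exp\langle Q\bar x_i,Kx_j\rangle, \tag{7}
$$

where each row is normalized over a nonempty set of unmasked indices. The last column of $Q$ is the query bias.

**Theorem 4.2 (Unnormalized Transformers).** *Let each block in (1) be either a sum of at most $n_h$ heads (7), or a fixed $C^1$ map with $\|v(0)\|\le w$ and $\|\nabla v\|\le w$. Let the entries of all matrices $Q,K$ be arbitrary fixed numbers plus independent uniform variables on $[-\eta,\eta]$. Assume that $\|Q\|,\|K\|,\|V\|\le w$ always, and put*

$$
\Lambda=2+\Delta t+n+d+n_h+w+1/\eta .
$$

*There is an absolute constant $\kappa_0>0$ such that, for each input with $1+\|X_0\|\le\sqrt M$ and each depth*

$$
D\le\kappa_0\,\frac{\log M}{\log\Lambda},
$$

*the trajectory is safe with probability at least $1-M^{-1/16}$.*

The proof is in App. B.2. The query bias is essential. Without it, Theorem 5.2 gives one input that overflows at depth $O(\sqrt{\log M})$ for an entire open set of weights.

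## 5 Sharpness results

In this section $\eta\in(0,1]$ and $\delta\in(0,1)$ are fixed and $M\to\infty$. The proofs are in App. C.

**The exponents alone certify exactly $D_*$.** Without Assumption 3.3, absolute perturbations give no gain.

**Theorem 5.1 (Exact rates for the class $(q,\sigma)$).** *Let $0\le q\le1$ and $\sigma,c,\Delta t>0$. There is a scalar $C^1$ block satisfying Assumption 3.1 with these $q,c$, and with $|\partial_xv|=O(1+|x|^\sigma)$, for which $D_{\rm wc}\sim D_{\rm abs}\sim D_*$.*

**Self-attention attains the worst case.** Without a perturbation, Assumption 3.3 gives no gain at $(q,\sigma)=(1,2)$.

**Theorem 5.2 (Worst-case depth of attention).** *For three scalar tokens, let $v_i(x;\theta)=c\sum_ja_{ij}x_j$ with $a_{ij}\propto e^{\theta x_ix_j}$ and $\Theta=[1/2,2]$. Then*

$$
D_{\rm wc}\sim\sqrt{\log M/\log(1+c\Delta t)}.
$$

*The input $(-r_0/2,0,r_0/2)$ attains this rate for every parameter sequence.*

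This is (2) at $\sigma=2$, with growth measured in the worst-token norm as in [1]. By Theorem 3.5, the same block has $D_{\rm rel}=\Omega(\log M)$.

**The new orders are optimal.**

**Theorem 5.3 (Sharpness of Theorem 3.5).**

(i) *For each $q\in[0,1]$ there is a block satisfying Assumptions 3.1 and 3.3 with $D_{\rm abs}=O(\log M/\log\log M)$ if $q=1$, and $D_{\rm abs}=O(\log M/\log\log\log M)$ if $q<1$.*

(ii) *There is a bounded algebraic block with $D_{\rm abs},D_{\rm rel}\le\log_2M$.*

## 6 Conclusion and Discussion

The exponent $\sigma$ determines the exact worst-case depth of the class considered in [1]. For blocks with a finite graph, that worst case does not survive a small perturbation. The certified depth is then $(\log M)^{1-o(1)}$ throughout $q\le1$, so the separate square-root regime at $q=1$ disappears.

These results concern scaling in $M$. The constants are large, and we claim no numerical gain at FP32 or FP64. As in [1], we bound states and costates in exact arithmetic. The relative perturbation is a random model, and we do not claim that rounding realizes it. Nothing here addresses convergence of training.

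One case remains undecided. The example in Theorem 5.3(i) uses an oscillating gate, so it does not show that the iterated logarithms are needed for *standard* graphs under absolute perturbations. A Khovanskii bound that is single-exponential in the size of the system would remove them through Lemma A.2. We know of no such bound; see [15].

## A Backward stability: variation bounds and proofs

In App. A.1 and A.2, a graph has a single real input $t$, and $\dot F$ is the chain-rule derivative of a node $F$. A *pattern* $\pi$ assigns $0$ or $1$ to each switch, and $E_\pi$ is the Borel set of inputs that produce it. Replacing the switches by these constants gives the *frozen graph*. Its nodes are real analytic on a neighbourhood of $E_\pi$. On $E_\pi$, their values and derivatives equal $F$ and $\dot F$.

### A.1 Variation of a general graph

**Lemma A.1 (Polylogarithmic cost per level).** *Let a graph with $s$ switches be defined on a compact interval $U_0$. Suppose its nodes lie in $H$ levels of at most $S$ nodes each, and every node depends only on earlier levels. Let $B\ge4$ bound all node values on $U_0$ and the sum of the absolute coefficients of each affine node. Then every node $F$ satisfies*

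$$
\int_{U_0}\frac{|\dot F(t)|}{1+|F(t)|}\,dt\le2^s\bigl(C_0S\log^4B\bigr)^H .
$$

*Proof.* Fix a pattern and write $E=E_\pi\cap U_0$, which we may assume nonempty. Put $\nu=\lceil\log_2(64B^3)\rceil$, so that $12\le\nu\le10\log B$.

*Step 1 (good intervals).* For a compact interval $U$ of positive length, let $\Omega(U)$ be the open complex disc of radius $2|U|$ about its midpoint. If $U'\subset U$, then $\Omega(U')\subset\Omega(U)$.

Call $U\subset U_0$ *$\ell$-good* if it meets $E$ and each node $u$ in the first $\ell$ levels has a holomorphic function $\tilde u$ on $\Omega(U)$, real at real points, with the following property. For every $t\in U\cap E$, the function $\tilde u$ agrees with the frozen node near $t$, and

$$
|\tilde u(z)-u(t)|\le\tfrac18(1+|u(t)|)\qquad(z\in\Omega(U)). \tag{8}
$$

The interval $U_0$ is $0$-good, and goodness passes to subintervals that meet $E$. Steps 2–4 show that if $U$ is $(\ell-1)$-good, then $U\cap E$ is covered by at most $300S\nu^4$ intervals that are $\ell$-good.

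*Step 2 (extension by one level).* Choose $t\in U\cap E$. By (8), earlier nodes are bounded by $2B$ on $\Omega(U)$, and each $\tilde u$ takes values in the disc of Definition 3.2 about $u(t)$. Every frozen node of level $\ell$ therefore extends holomorphically to $\Omega(U)$ by composition.

Its modulus is at most $2B^2$ for an affine node, $4B^2$ for a product, $6(1+B)$ for a scalar gate, $1$ for a frozen switch, and $5B$ for the input. Each bound is at most $B^3$.

*Step 3 (subdivision by magnitude).* Rescale the variable so that $U=[-1,1]$ and $\Omega(U)=\{|z|<4\}$. For each node $u$ of level $\ell$, let $P$ be the Taylor polynomial of $\tilde u$ at $0$ of degree $\nu$. Its coefficients are real, and Cauchy's estimates give

$$
|\tilde u(z)-P(z)|\le B^32^{-\nu}\le\tfrac1{64}\qquad(|z|\le2). \tag{9}
$$

In particular $|P|\le2^\nu$ on $U$. For each nonconstant $P$, cut $U$ at all solutions of $P=\pm2^j$ with $0\le j\le\nu$. This gives at most $2S\nu(\nu+1)+1\le3S\nu^2$ intervals $U'$.

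On each $U'$, either $|P|\le1$ throughout, or $|P|$ stays between two consecutive powers of two. Hence

$$
\max_{U'}|P|\le1+2|P(t)|\qquad(t\in U'). \tag{10}
$$

*Step 4 (subdivision by length).* Markov's inequality for polynomials of degree at most $\nu$ states that $\max_{U'}|P'|\le2\nu^2|U'|^{-1}\max_{U'}|P|$. Iterating it and summing the Taylor series at $t\in U'$ gives

$$
|P(z)-P(t)|\le\Bigl(e^{2\nu^2|z-t|/|U'|}-1\Bigr)\max_{U'}|P|\qquad(z\in\mathbb C).
$$

Cut $U'$ into $100\nu^2$ equal intervals $U''$. For $t\in U''$ and $z\in\Omega(U'')$ we have $|z-t|\le|U'|/(40\nu^2)$ and $|z|\le2$. Since $e^{1/20}-1<1/16$, (9) and (10) yield

$$
|\tilde u(z)-\tilde u(t)|\le\tfrac1{32}+\tfrac1{16}\bigl(1+2|\tilde u(t)|+\tfrac1{32}\bigr)\le\tfrac18(1+|\tilde u(t)|).
$$

Every $U''$ that meets $E$ is therefore $\ell$-good.

*Step 5 (integration).* By induction, $E$ is covered by at most $(300S\nu^4)^H$ intervals that are $H$-good. On such an interval $U$, (8) and Cauchy's estimate on the circle of radius $|U|$ about $t\in U\cap E$ give

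$$
|\dot F(t)|\le\frac{1+|F(t)|}{8|U|}.
$$

Each $U\cap E$ thus contributes at most $1$ to the integral. Sum over these intervals and over the $2^s$ patterns. ∎

### A.2 Variation of algebraic and standard graphs

We use Khovanskii's theorem in the following form ([13, §3.12]; see also [14] and [8, Theorem 2.10]). Let $f_1,\dots,f_r$ be analytic on $\mathbb R^n$, with each first partial derivative of $f_j$ a polynomial of degree at most $\alpha$ in $(x,f_1,\dots,f_j)$. Consider $n$ equations that are polynomials in $(x,f_1,\dots,f_r)$ of degrees at most $\beta_1,\dots,\beta_n\ge1$. They have at most

$$
2^{r(r-1)/2}\,\beta_1\cdots\beta_n\,\Bigl(\sum_j\beta_j-n+\min(n,r)\,\alpha+1\Bigr)^r \tag{11}
$$

real solutions with nonsingular Jacobian. The case $r=0$ is Bézout's bound.

**Lemma A.2 (Bounds independent of magnitude).** *Let a graph with $T\ge1$ non-input nodes be defined on a Borel set $E$, and let a node satisfy $|F|\le R$ on $E$. Then*

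$$
\int_E|\dot F|\,dt\le
\begin{cases}
2R\cdot3^T&\text{for an algebraic graph},\\
2R\,e^{C_1T^2}&\text{for a standard graph},
\end{cases}
$$

*where $C_1$ is an absolute constant.*

*Proof.* Fix a pattern $\pi$. The one-dimensional area formula for the frozen node gives

$$
\int_{E\cap E_\pi}|\dot F|\,dt=\int_{-R}^R\#\{t\in E\cap E_\pi:F(t)=a,\ \dot F(t)\ne0\}\,da. \tag{12}
$$

Take as unknowns $t$ and one variable $y$ for each non-input node. Affine nodes and frozen switches give linear equations, and products give quadratic ones. The gates (5), with argument $u$, give respectively

$$
y^2(1+u)=1,\qquad y=e^u,\qquad e^y=1+e^u,\qquad y=\Phi(u).
$$

Add the equation $F=a$. Each point counted in (12) gives a distinct solution of this square system. At that solution, the Jacobian of the node equations in the node variables is triangular with nonzero diagonal, and its Schur complement in the full Jacobian is $\dot F(t)$. The solution is therefore nonsingular.

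For an algebraic graph with $s$ switches, Bézout's bound is at most $3^{T-s}$, and there are at most $2^s$ patterns. For a standard graph, apply (11) to the functions $e^y$, $e^{-y^2/2}$, $\Phi(y)$ of all $T+1$ unknowns. Then $r=3(T+1)$, $\alpha=2$ and $\beta_j\le3$. The count is $e^{O(T^2)}$, also after summing over patterns. ∎

### A.3 Proof of Theorem 3.4

*Step 1 (unrolling).* Put $m=D-i$. Fix every perturbation coordinate except the $j$-th coordinate of $\xi_i$. The $j$-th coordinate $t$ of $X_i$ is then uniform on an interval $U_0$ of length $2\eta/\sqrt N$.

The map $t\mapsto X_D$ is computed by $m$ copies of the block graph, each followed by the affine update (3). The parameters, the other coordinates of $X_i$ and the later perturbations are constants. This graph has at most $2Sm$ nodes and $sm$ switches. It has at most $(h+1)m+1\le(h+2)m$ levels, each with at most $S$ nodes. Since $\|X_k\|\le\mathcal R_D$ for every $t\in U_0$ and $k\le D$, Lemma A.1 applies with $B=B_D$.

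*Step 2 (averaging).* If $F$ is the $l$-th coordinate of $X_D$, then $|F|\le\mathcal R_D$ and $\dot F=(J_{i:D})_{lj}$. Lemma A.1, or Lemma A.2 in the algebraic case, gives

$$
\int_{U_0}|\dot F|\,dt\le2(1+\mathcal R_D)\Gamma_D^m.
$$

Divide by $|U_0|$, average over the other coordinates of $\xi_i$, and use $\|J\|\le\sum_{l,j}|J_{lj}|$. This proves (6). ∎

Taking $t$ to be a coordinate of $\theta_i$, ranging over an interval of length $2\eta$, proves the parameter bound in Remark 3.6.

### A.4 Proof of Theorem 3.5

Constants $C$ below do not depend on $D$, $\eta$ or $M$. Steps 1–3 concern standard graphs with relative perturbations.

*Step 1 (scales).* Write $\rho_k=\rho(Y_k)$. Then $\|X_k\|\le2\rho_k$, and $q\le1$ gives $\|Y_{k+1}\|\le2\rho_k(1+\Delta t(c+b))$. Since $\rho(y)\le\max(1,2\|y\|)$,

$$
\rho_{k+1}\le A\rho_k,\qquad A=4\bigl(1+\Delta t(c+b)\bigr). \tag{13}
$$

*Step 2 (a run of $m$ layers).* Condition on all perturbation coordinates except one coordinate of $\xi_i$. The corresponding coordinate $t$ of $X_i$ is uniform on an interval of length $2\eta\rho_i/\sqrt N$. Partition this interval according to the sequence $(\rho_{i+1},\dots,\rho_{i+m})$.

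On each part the perturbations are constants. So $Y_{i+m}$ is computed there by a standard graph with at most $2Sm$ nodes, and its chain-rule derivative is a column of $J_{i:i+m}$. Moreover $\|Y_{i+m}\|\le\rho_{i+m}$. By Lemma A.2, the absolute value of each entry of that column has integral at most $2\rho_{i+m}e^{4C_1S^2m^2}$ over the part.

The powers of two not exceeding $A\rho$ sum to at most $2A\rho$. Using (13) and summing from the last scale backwards, the sum of $\rho_{i+m}$ over all possible sequences is at most $(2A)^m\rho_i$. The factor $\rho_i$ cancels against the length of the interval. Summing over entries gives

$$
\mathbb E\bigl[\|J_{i:i+m}\|\bigm|\xi_0,\dots,\xi_{i-1}\bigr]\le\eta^{-1}e^{Cm^2}. \tag{14}
$$

*Step 3 (concatenation).* Let $m_0=\lceil\sqrt{\log(e/\eta)}\,\rceil$. Split the layers $i,\dots,D-1$ into at most $D/m_0+1$ runs of length at most $m_0$. The squares of the lengths sum to at most $m_0D$. The Jacobian of a run depends only on perturbations drawn before the next run starts. Submultiplicativity and repeated conditioning in (14) therefore give

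$$
\mathbb E\|J_{i:D}\|\le\eta^{-1-D/m_0}e^{Cm_0D}\le\eta^{-1}e^{(C+1)m_0D}. \tag{15}
$$

*Step 4 (depth).* By (4), (6), (13) and (15), in every case of the theorem and for $D\ge1$,

$$
\max_{k\le D}\|X_k\|\le e^{Cf(D)},\qquad \max_{i<D}\mathbb E\|J_{i:D}\|\le\eta^{-1}e^{Cf(D)},
$$

where

$$
f(D)=\begin{cases}
D\log(D+2)&\text{in (i), }q=1,\\
D\log\log(D+16)&\text{in (i), }q<1,\\
D&\text{in (ii)},\\
D\sqrt{\log(e/\eta)}&\text{in (iii)}.
\end{cases}
$$

For small $\kappa$ and large $M$, every $D$ up to the stated depth, rounded up, satisfies $De^{Cf(D)}\le M^{1/2}$. The states are then below $M$. By Markov's inequality and a union bound,

$$
\mathbb P\Bigl(\max_{i<D}\|J_{i:D}\|\ge M\Bigr)\le\frac{M^{1/2}}{\eta M}\le M^{-1/4}\le\delta .\qquad∎
$$

## B Primitives and self-attention: proofs

### B.1 Proof of Proposition 4.1

Let $|z-u|<(1+|u|)/4$. We check the four gates.

- For $u\ge0$ we have $\operatorname{Re}(1+z)>3/4$, so $|(1+z)^{-1/2}|<2$.
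- For $u\le0$ we have $\operatorname{Re}z<1/4$, so $|e^z|<2$.
- For $|u|\le3$ we have $|\operatorname{Im}z|<1$ and $\operatorname{Re}z<4$. Hence $\operatorname{Re}(1+e^z)>1$ and $|\operatorname{sp}(z)|\le\log(1+e^4)+\pi/2<6$. For $u\le-3$ we have $\operatorname{Re}z<-2$, so $|\operatorname{sp}(z)|<1$. For $u\ge3$ use $\operatorname{sp}(z)=z+\operatorname{sp}(-z)$. These extensions agree on overlapping discs by the identity theorem.
- For $|u|\ge1$ we have $|\operatorname{Im}z|\le|\operatorname{Re}z|$, and for $|u|\le1$ we have $|\operatorname{Im}z|\le1/2$. In both cases $|\Phi'|<1$ on the disc, so $|\Phi(z)|\le1+(1+|u|)/4$.

ReLU is $u\mathbf 1_{\{u>0\}}$, and clipping is an affine combination of two ReLUs. The rank of a score, with ties broken by index, is an affine function of switches applied to score differences. One more switch selects the top $k$. The normalizations use $(\epsilon+u)^{-1/2}=\epsilon^{-1/2}(1+u/\epsilon)^{-1/2}$.

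The sigmoid is $\exp(-\operatorname{sp}(-u))$, which gives tanh and SiLU, and GELU is $u\Phi(u)$. A binary tree of the operations $\log(e^u+e^{u'})=u+\operatorname{sp}(u'-u)$ computes $\lambda=\log\sum_je^{z_j}$. The softmax entries are $e^{z_j-\lambda}$, and $z_j-\lambda\le0$. ∎

### B.2 Proof of Theorem 4.2

*Step 1 (pairs of keys).* Fix $X$, a head and a row $i$. Put $g_{jl}=\langle Q\bar x_i,K(x_j-x_l)\rangle$. The differential of the $i$-th output is

$$
\sum_ja_{ij}V\,\mathrm dx_j+\sum_{j<l}a_{ij}a_{il}\,V(x_j-x_l)\,\mathrm dg_{jl}. \tag{16}
$$

Let $\|\mathrm dX\|=1$. The first sum has norm at most $w$. In the second, terms with $x_j=x_l$ vanish. For any other unmasked pair set

$$
u=\|x_j-x_l\|,\qquad y=u\|\bar x_i\|\ge u,\qquad Z=g_{jl}/y.
$$

We have $a_{ij}a_{il}\le e^{-|g_{jl}|}$ and $|\mathrm dg_{jl}|\le w^2(u+2\|\bar x_i\|)$. The term therefore has norm at most

$$
w^3e^{-y|Z|}(y^2+2y)\le w^3\bigl(Z^{-2}+|Z|^{-1}\bigr)\le2w^3(1+Z^{-2}). \tag{17}
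$$

*Step 2 (anti-concentration).* We have $Z=\langle Q\omega,K\omega'\rangle$ for unit vectors $\omega\in\mathbb R^{d+1}$ and $\omega'\in\mathbb R^d$ determined by $X$. Each has a coordinate of modulus at least $(d+1)^{-1/2}$. Varying one entry of $K$ gives, for $\tau>0$,

$$
\mathbb P\bigl(|(K\omega')_1|\le\sqrt\tau\bigr)\le\sqrt{(d+1)\tau}/\eta.
$$

Outside this event, $Z$ is affine in one entry of $Q$ with slope of modulus at least $\sqrt{\tau/(d+1)}$. Hence $\mathbb P(|Z|\le\tau)\le\beta\sqrt\tau$ with $\beta=2\sqrt{d+1}/\eta$, and

$$
\mathbb E|Z|^{-1/4}\le\int_0^\infty\min(1,\beta t^{-2})\,dt=2\sqrt\beta .
$$

*Step 3 (product over layers).* A block has at most $n_hn^3$ terms of the form (17). Since $t\mapsto t^{1/8}$ is subadditive, there is an absolute constant $C$ with

$$
\mathbb E\bigl(1+\Delta t\,\|\nabla v(X)\|\bigr)^{1/8}\le\Lambda^C\qquad\text{for every }X.
$$

The same bound holds for the Lipschitz blocks. The state $X_k$ is independent of the weights of layer $k$. Thus $\Pi=\prod_{k<D}(1+\Delta t\|\nabla v(X_k)\|)$, which dominates every $\|J_{i:D}\|$, satisfies $\mathbb E\,\Pi^{1/8}\le\Lambda^{CD}$.

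Each row of attention weights sums to one. After enlarging $C$ we therefore also have $1+\|X_{k+1}\|\le\Lambda^C(1+\|X_k\|)$. With $\kappa_0=1/(16C)$, the states are below $M^{9/16}$, and $\mathbb P(\Pi\ge M)\le M^{1/16-1/8}=M^{-1/16}$. ∎

## C Sharpness: constructions and proofs

Each construction bounds a fixed entry of a Jacobian product from below, so a fixed linear loss witnesses the overflow.

**Lemma C.1 (Random phases).** *Let $\varphi$ be supported on an interval of length $\ell\ge\pi$, with density at most $2/\ell$. Let $g$ be $C^1$ with $|g|,|g'|\le1/4$ on that interval. Then*

$$
\mathbb E\log^+\frac1{|\cos\varphi+g(\varphi)|}\le8.
$$

*Proof.* Let $\tau\le1/4$. If $|\cos u+g(u)|\le\tau$, then $|\cos u|\le1/2$. The latter set meets the interval in at most $\ell/\pi+2\le3\ell/\pi$ components. On each, the derivative of $\cos+g$ has constant sign and modulus at least $1/2$. Hence

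$$
\mathbb P(|\cos\varphi+g(\varphi)|\le\tau)\le\frac2\ell\cdot\frac{3\ell}\pi\cdot4\tau\le8\tau.
$$

The bound $8\tau$ is trivial for $\tau>1/4$. Put $\tau=e^{-t}$ and integrate over $t>0$. ∎

By Markov's inequality, a sum of at most $D$ such logarithms is at most $16D/(1-\delta)$ with probability at least $(1+\delta)/2>\delta$. No independence is needed.

### C.1 Proof of Theorem 5.1

Take $\Theta=[-1,1]$ and

$$
v(x;\theta)=c(1+x^2)^{q/2}+\sin\bigl(|x|^{\sigma+1}\bigr)+1+(2+\theta)/\Delta t .
$$

This block is $C^1$, satisfies Assumption 3.1, and has $|\partial_xv|\le c+(\sigma+1)|x|^\sigma$. Put

$$
\Psi(D)=\frac{\sigma}{1-q}D\log D\quad(q<1),\qquad \Psi(D)=\frac\sigma2D^2\log(1+c\Delta t)\quad(q=1).
$$

The solution of $\Psi(D)=(1+o(1))\log M$ is $D\sim D_*$.

*Step 1 (safety).* As in [1, Proposition A.1], with or without absolute perturbations,

$$
\log|J_{i:D}|\le\sigma\sum_{k<D}\log\mathcal R_k+O(D)\le(1+o(1))\Psi(D).
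$$

Also $\log\mathcal R_D=o(\Psi(D))$. Both depths are therefore at least $(1-o(1))D_*$.

*Step 2 (states).* Take $Y_0=0$ and $\theta_k=0$. For every realization of the perturbations,

$$
X_{k+1}\ge X_k+c\Delta t\,(1+X_k^2)^{q/2}+1,
$$

so $X_k\ge1$ for $k\ge2$. At $q=1$ this gives $X_k\ge(1+c\Delta t)^{k-2}$. At $q<1$, concavity gives, for $k\ge2$,

$$
X_{k+1}^{1-q}-X_k^{1-q}\ge(1-q)\,c\Delta t\,(1+c\Delta t)^{-q}.
$$

In both cases, $\sigma\sum_{k_0\le k<D}\log X_k\ge(1-o(1))\Psi(D)$ for any fixed $k_0\ge2$.

*Step 3 (Jacobians).* With $\varphi_k=X_k^{\sigma+1}$,

$$
1+\Delta t\,\partial_xv(X_k)=\Delta t\,(\sigma+1)X_k^\sigma\bigl(\cos\varphi_k+g(\varphi_k)\bigr),
\qquad
g(x^{\sigma+1})=\frac{1+c\Delta t\,qx(1+x^2)^{q/2-1}}{\Delta t\,(\sigma+1)x^\sigma}.
$$

Both $g$ and $g'$ tend to zero at infinity. Given $\xi_0,\dots,\xi_{k-1}$, the state $X_k$ is uniform on an interval of length $2\eta$, which moves to infinity uniformly by Step 2. Beyond a deterministic index $k_0$, the phase $\varphi_k$ therefore ranges over an interval of length at least $\pi$. On that interval its conditional density varies by a factor of at most two, and $|g|,|g'|\le1/4$.

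By Lemma C.1, with probability greater than $\delta$,

$$
\log|J_{k_0:D}|\ge\sigma\sum_{k_0\le k<D}\log X_k-O(D)\ge(1-o(1))\Psi(D).
$$

Hence $D_{\rm abs}\le(1+o(1))D_*$.

*Step 4 (worst case).* Apply Step 3 with $\eta=\min(1,r_0)$ and choose one realization in the event above. It is an unperturbed trajectory with input $\eta\xi_0$ and parameters $\theta_k=\eta\xi_{k+1}$. Hence $D_{\rm wc}\le(1+o(1))D_*$. ∎

### C.2 Proof of Theorem 5.2

Write $m_i=\sum_ja_{ij}x_j$. Differentiation gives

$$
\frac{\partial v_i}{\partial x_j}=c\,a_{ij}\bigl(1+\theta x_i(x_j-m_i)\bigr)+c\,\theta\,\mathbf 1_{\{i=j\}}\sum_la_{il}(x_l-m_i)^2. \tag{18}
$$

*Step 1 (safety).* We have $\|v(x)\|_\infty\le c\|x\|_\infty$, and (18) is $O(1+\|x\|_\infty^2)$. Every trajectory therefore has $\|X_k\|\le\sqrt3\,r_0(1+c\Delta t)^k$ and

$$
\log\|J_{i:D}\|\le D^2\log(1+c\Delta t)+O(D).
$$

*Step 2 (a symmetric trajectory).* By symmetry, the stated input gives $X_k=(-t_k,0,t_k)$, where $t_0=r_0/2$ and

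$$
t_{k+1}=t_k\Bigl(1+c\Delta t\,\frac{2\sinh(\theta_kt_k^2)}{1+2\cosh(\theta_kt_k^2)}\Bigr).
$$

The fraction is positive and increases to $1$ with $\theta_kt_k^2$. Hence $t_k\to\infty$ and $\log t_k\sim k\log(1+c\Delta t)$, uniformly in the parameters.

*Step 3 (entries).* At $(-t,0,t)$, the second row of (18) is $c/3+\tfrac23c\theta t^2\mathbf 1_{\{j=2\}}$. In the third row,

$$
a_{31},a_{32}\le e^{-t^2/2},\qquad |t-m_3|\le3te^{-t^2/2},\qquad \sum_la_{3l}(x_l-m_3)^2\le5t^2e^{-t^2/2}.
$$

That row is therefore bounded uniformly in $t$ and $\theta$, and so is the first by symmetry. Thus the $(2,2)$ entry of $I+\Delta t\,\nabla v$ is at least $c\Delta t\,t^2/3$, and all other entries have modulus at most a constant $C$.

*Step 4 (alignment).* Suppose $|\zeta_2|=\|\zeta\|_\infty$, and put $\zeta'=(I+\Delta t\,\nabla v(X_k))\zeta$. Then

$$
|\zeta_2'|\ge\bigl(c\Delta t\,t_k^2/3-2C\bigr)|\zeta_2|,\qquad |\zeta_1'|,|\zeta_3'|\le3C|\zeta_2|.
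$$

For $k$ beyond a fixed $k_0$, it follows that $|\zeta_2'|=\|\zeta'\|_\infty\ge c\Delta t\,t_k^2|\zeta_2|/4$. Starting from $\zeta=(0,1,0)$,

$$
\log|(J_{k_0:D})_{22}|\ge2\sum_{k_0\le k<D}\log t_k-O(D)=(1+o(1))D^2\log(1+c\Delta t).
$$

Together with Step 1, this proves the theorem. ∎

### C.3 Proof of Theorem 5.3

Let $\chi$ denote clipping to $[-2,2]$.

*Part (i).* On $u\ge0$, both $\log(1+u)$ and $\psi(u)=\sin\log(1+u)$ are scalar gates, because $|\log(1+z)-\log(1+u)|\le\log(4/3)$ on the disc about $u$. Put $\lambda=\log(1+y^2)$ and $\zeta=(\chi(x)+2)/4\in[0,1]$. The identity

$$
\sin(\lambda\zeta)=\psi\bigl((1+y^2)e^{-\lambda(1-\zeta)}-1\bigr)
$$

uses each gate only on its domain. Hence

$$
v(x,y)=\frac1{\Delta t}\bigl(\sin(\lambda\zeta)-\chi(x),\ 2+\gamma y\bigr)
$$

satisfies Assumption 3.3. It satisfies Assumption 3.1 if we take $\gamma=0$ for $q<1$ and $\gamma=1$ for $q=1$.

Start from $Y_0=0$ and write $X_k=(x_k,y_k)$. Each perturbation coordinate has modulus less than $3/4$. By induction $|x_k|<2$, and

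$$
y_0\ge-\tfrac34,\qquad y_{k+1}\ge(1+\gamma)y_k+1.
$$

Thus $\lambda_k=\log(1+y_k^2)$ is $\Omega(\log k)$ for $\gamma=0$ and $\Omega(k)$ for $\gamma=1$.

The layer Jacobians are upper triangular, with $(1,1)$ entry

$$
\frac{\lambda_k}4\cos\frac{\lambda_k(x_k+2)}4 .
$$

Given $\xi_0,\dots,\xi_{k-1}$ and $y_k$, the phase is uniform on an interval of length $\sqrt2\,\eta\lambda_k/4$. This exceeds $\pi$ beyond a deterministic index $k_0$. By Lemma C.1, with probability greater than $\delta$,

$$
\log|(J_{k_0:D})_{11}|\ge\sum_{k_0\le k<D}\log\lambda_k-O(D).
$$

The right side is at least $(1-o(1))D\log\log D$ for $\gamma=0$, and at least $(1-o(1))D\log D$ for $\gamma=1$. Comparing with $\log M$ gives the two bounds.

*Part (ii).* Let $f(x)=2\bigl||x|-1\bigr|-1$ and $v(x)=\bigl(f(\chi(x))-\chi(x)\bigr)/\Delta t$. This block is bounded and algebraic. From $Y_0=0$, induction gives $|Y_k|\le1$, $\rho(Y_k)=1$, $|X_k|\le2$ and $Y_{k+1}=f(X_k)$ in both perturbation models. Almost surely no $X_k$ lies in $\{0,\pm1,\pm2\}$, and then $|J_{0:D}|=2^D$. Hence $D_{\rm abs},D_{\rm rel}\le\log_2M$. ∎
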